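# Gibbs Sampling, Askey–Wilson Laws and the Best Scan

Claude

*Autonomous unpublished manuscript*

*Abstract.* The finite-dimensional laws of the Askey–Wilson processes have Askey–Wilson full conditionals. We ask how fast their Gibbs samplers converge. When the parameters lie in the open unit disc and $-1<q<1$, we show that the $L^2$ norm and rate of every systematic or random scan are determined by linear functions, for any number of components, and do not depend on $q$. For the stationary $q$-normal chain with correlation $r\in(0,1)$, we give explicit total variation bounds for an arbitrary sequence of single-site updates. With $q$ and $r$ fixed, we locate the cutoff for the even/odd, left-to-right and uniform random scans of this chain. No strategy that ignores the state beats the even/odd scan by more than a bounded number of sweeps.

## 1. A SAMPLER WITH MANY COMPONENTS

Take $N$ variables in $[-2,2]$ with joint density proportional to

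$$\prod_{i=1}^N\sqrt{4-x_i^2}\ \prod_{i=1}^{N-1}\frac{1}{9-10x_ix_{i+1}+4x_i^2+4x_{i+1}^2}.$$

The Gibbs sampler redraws one coordinate at a time from its conditional law. Call $N$ updates a sweep, and let each sweep treat the even sites and then the odd sites. For $N=100$, we will see that 21 sweeps bring the total variation distance below $0.01$ from every start, and that 9 sweeps do not. For large $N$ this scan needs about $1.12\log N$ sweeps. Going from left to right needs about $1.23\log N$, and choosing sites uniformly at random needs $2.5\log N$. No rule for choosing sites that ignores the state improves on the first constant.

Diaconis, Khare and Saloff-Coste [8] obtained answers of this kind for two-component samplers diagonalized by classical orthogonal polynomials. Their rejoinder [9] reports difficulty with a three-component example and compares scanning strategies. It also observes that the Askey–Wilson polynomials lacked a natural role in probability. Bryc and Wesołowski [4] took up this last point by constructing Markov processes with Askey–Wilson transitions. By their Proposition 2.6, the value at one time, given the past and the future, again has an Askey–Wilson law.

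So there is a Gibbs sampler, with any number of components, in which every step is an Askey–Wilson draw. The density above is one instance. The convergence of this sampler does not seem to have been studied. Section 2 finds its exact rate under every scan. Sections 3 and 4 treat total variation in the stationary case.

The stationary chain comes from Bożejko, Kümmerer and Speicher [3]. After rescaling, it tends to a Gaussian autoregression as $q\to1$ and to the Ising chain as $q\to-1$. The samplers at these two ends are well understood. See Amit [1] and Roberts and Sahu [18] for the first, and Glauber [11] and Lubetzky and Sly [14] for the second. Our results concern the range between them.

Closest in spirit is the work of Caputo, Labbé and Lacoin [5, 6]. For points on a simplex and for convex interfaces, they show that a linear function gives the gap of the random scan, and they prove cutoff. Caputo, Quattropani and Sau [7] study such gap identities for exchange models. The arguments of [5, 6] use monotonicity, which can fail here. The cutoff theorems for non-monotone spin systems in [15] concern finite spin spaces at high temperature. We rely instead on two inequalities for Askey–Wilson moments (Lemma 2), valid for all $q\in(-1,1)$ and all strengths of dependence.

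## 2. EXACT RATES FOR ASKEY–WILSON CHAINS

### 2.1 The Chain and Its Rates

Fix $-1<q<1$. Write $(a)_n=\prod_{j=0}^{n-1}(1-aq^j)$ and $\binom nk_q=(q)_n/((q)_k(q)_{n-k})$. For $x=2\cos\theta$ with $0\le\theta\le\pi$, put

$$\nu(dx)=\frac{(q)_\infty}{2\pi}\,|(e^{2\mathrm i\theta})_\infty|^2\,d\theta,\qquad h(x;a_1,a_2)=\prod_{j=1}^2(a_je^{\mathrm i\theta})_\infty(a_je^{-\mathrm i\theta})_\infty .$$

The probability measure $\nu$ is the $q$-normal law. Call a pair *admissible* if its entries lie in the open unit disc and are either real or complex conjugates. For admissible pairs $(a_1,a_2)$ and $(a_3,a_4)$, the Askey–Wilson law is proportional to

$$\frac{\nu(dx)}{h(x;a_1,a_2)\,h(x;a_3,a_4)}.$$

For $0\le r<1$ and $y=2\cos\varphi$, let $M_r(x,y)=(r^2)_\infty/h(x;re^{\mathrm i\varphi},re^{-\mathrm i\varphi})$. This kernel is symmetric in $x$ and $y$.

Given $N\ge2$ and $r_1,\dots,r_{N-1}\in(0,1)$, the *Askey–Wilson chain* is the law

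$$\mu(dx)\ \propto\ \frac{\prod_{i=1}^{N-1}M_{r_i}(x_i,x_{i+1})}{h(x_1;a_1,a_2)\,h(x_N;a_3,a_4)}\ \prod_{i=1}^N\nu(dx_i).$$

Up to a factor 2 in each coordinate, the process of [4, Section 2] at times $t_1<\dots<t_N$ has such a law, with $r_i=\sqrt{t_i/t_{i+1}}$. Every full conditional of $\mu$ is an Askey–Wilson law.

Let $P_i$ be the operator that redraws $x_i$. It is an orthogonal projection on $L^2(\mu)$. A *scan operator* is a finite convex combination of products of the $P_i$. This covers systematic scans in any order and random scans with any weights. Let $V_n$ be the space of polynomials of total degree at most $n$ that are orthogonal to all polynomials of lower degree. The mean zero functions form the space $L_0^2(\mu)=\bigoplus_{n\ge1}V_n$.

PROPOSITION 1. *Every scan operator $K$ of an Askey–Wilson chain preserves each $V_n$. Its norm and its spectral radius on $L^2_0(\mu)$ equal those on the $N$-dimensional space $V_1$. For a given scan, they depend only on $r_1,\dots,r_{N-1}$, $a_1a_2$ and $a_3a_4$, and not on $q$.*

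REMARK. Thus every random scan has a basis of polynomial eigenfunctions, and all rates agree with those for the Gaussian law with the same covariance. For example, let $r_i=r$ and $a_1a_2=a_3a_4=r^2$, as happens for a chain pinned at both ends. Put $\kappa=2r/(1+r^2)$. On centered linear functions, $P_i$ replaces $x_i$ by $\kappa/2$ times the sum of its neighbors. The uniform random scan therefore has spectral gap

$$\frac1N\Big(1-\kappa\cos\frac{\pi}{N+1}\Big),$$

and the even/odd scan has rate $\kappa^2\cos^2(\pi/(N+1))$ per sweep.

REMARK. The sampler need not be monotone. Let $q=0$ and $r_i=r=4/5$, and give an interior site the neighbors $0$ and $z$. Its conditional density with respect to $\nu$, evaluated at $-2$, is a constant times $((1-r^4)^2+r^4z^2)/(1+rz+r^2)^2$. This is larger at $z=2$ than at $z=0$.

### 2.2 Two Lemmas on Moments

For conjugate pairs, formula (1) below is contained in Szabłowski [19, Theorem 2]. We derive it by the usual $q$-analogue of integration by parts, since we also need real pairs and the recurrence (2).

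LEMMA 1. *Let $X$ have an Askey–Wilson law. Put $S=a_1+a_2$, $A=a_1a_2$, $T=a_3+a_4$ and $B=a_3a_4$. Then $EX^n$ is a polynomial of degree at most $n$ in $(S,T)$, with coefficients depending only on $A,B,q$. Its homogeneous part of degree $n$ is*

$$F_n=\sum_{k=0}^n\binom nk_q\frac{(A)_k(B)_{n-k}}{(AB)_n}\,S^{n-k}T^k. \tag{1}$$

*With $F_{-1}=0$, these parts satisfy*

$$(1-ABq^n)F_{n+1}=[S(1-Bq^n)+T(1-Aq^n)]F_n-ST(1-q^n)F_{n-1}. \tag{2}$$

PROOF. By continuity we may suppose $q\ne0$. With $x=\zeta+1/\zeta$, expectations are averages over $|\zeta|=1$ against a multiple of

$$\omega(\zeta)=\frac{(\zeta^2)_\infty(\zeta^{-2})_\infty}{\prod_{j=1}^4(a_j\zeta)_\infty(a_j/\zeta)_\infty}.$$

The function

$$\psi(\zeta)=\omega(\zeta)\frac{\prod_j(1-a_j\zeta)}{\zeta(1-\zeta^2)}=\frac{(q\zeta^2)_\infty(\zeta^{-2})_\infty}{\zeta\prod_j(qa_j\zeta)_\infty(a_j/\zeta)_\infty}$$

is analytic on $1\le|\zeta|\le1/|q|$. It changes sign under $\zeta\mapsto1/(q\zeta)$. This map exchanges the two boundary circles and fixes the function $\zeta^{-n}+q^n\zeta^n$. By Cauchy's theorem, $\psi(\zeta)(\zeta^{-n}+q^n\zeta^n)$ has mean zero on the unit circle.

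For integer $k$, let $U_k(x)=(\zeta^{k+1}-\zeta^{-k-1})/(\zeta-\zeta^{-1})$ and $\lambda_k=EU_k(X)$. Let $e_1,\dots,e_4$ be the elementary symmetric functions of the $a_j$. Symmetrizing under $\zeta\mapsto1/\zeta$ gives, for $n\ge0$,

$$\begin{aligned}(1-e_4q^n)\lambda_{n+1}={}&(e_1-e_3q^n)\lambda_n-e_2(1-q^n)\lambda_{n-1}\\&+(e_3-e_1q^n)\lambda_{n-2}-(e_4-q^n)\lambda_{n-3}.\end{aligned}$$

Here $e_1=S+T$, $e_2=ST+A+B$, $e_3=BS+AT$ and $e_4=AB$. Also $\lambda_0=1$, $\lambda_{-1}=0$, $\lambda_{-2}=-1$ and $\lambda_{-3}=-\lambda_1$. The case $n=0$ reads $(1-e_4)\lambda_1=e_1-e_3$. By induction, $\lambda_n$ has degree at most $n$ in $(S,T)$, and the leading parts satisfy (2). Since $U_n$ is monic of degree $n$, the same holds for $EX^n$.

Now put $G(t)=\sum_n(AB)_nF_nt^n/(q)_n$. Recurrence (2) says that

$$(1-St)(1-Tt)G(t)=(1-BSt)(1-ATt)G(qt).$$

Hence $G(t)=(BSt)_\infty(ATt)_\infty/((St)_\infty(Tt)_\infty)$, and the $q$-binomial theorem gives (1). $\square$

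By Lemma 1, $P_i$ does not raise total degree. Being self-adjoint, it preserves $V_n$. Taking leading parts is a bijection from $V_n$ to the space $H_n$ of homogeneous polynomials of degree $n$. It carries $P_i$ to an operator $\widehat P_i$, which replaces each power $x_i^m$ by a homogeneous polynomial $W_m(x_{i-1},x_{i+1})$. This plays the role of the particle duality used for exchange models in [7].

At an interior site, write $s=r_{i-1}$ and $t=r_i$. Then $W_m(y,z)$ is $F_m$ with $S=sy$, $A=s^2$, $T=tz$ and $B=t^2$. In particular,

$$W_1=\alpha y+\beta z,\qquad \alpha=\frac{s(1-t^2)}{1-s^2t^2},\qquad\beta=\frac{t(1-s^2)}{1-s^2t^2}.$$

At site 1, $S$ is a constant and drops out of the leading part, so

$$W_m(y,z)=\frac{(a_1a_2)_m}{(a_1a_2r_1^2)_m}(r_1z)^m. \tag{3}$$

Site $N$ is symmetric. At the ends we also write $W_1=\alpha y+\beta z$, with one coefficient zero. In all cases $W_m$ has nonnegative coefficients.

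LEMMA 2. (a) *At an interior site, if $y,z>0$ and $st\le z/y\le 1/(st)$, then*
$$W_n(y,z)\le(\alpha y+\beta z)^n.$$

(b) *At every site,*
$$W_n(1,1)\le1,\qquad\partial_yW_n(1,1)\le n\alpha,\qquad\partial_zW_n(1,1)\le n\beta.$$

PROOF. Consider an interior site. Put

$$L=\alpha y+\beta z,\qquad L'=\beta y+\alpha z,\qquad k_n=\frac{st(1-q^n)}{1-s^2t^2q^n}\ge0.$$

The identities $\alpha+st\beta=s$ and $\beta+st\alpha=t$ show that the bracket in (2) equals $(1-s^2t^2q^n)L+st(1-q^n)L'$. They also give

$$\Delta:=yz-LL'=\frac{\alpha\beta}{st}(y-stz)(z-sty).$$

Let $D_0=0$, and let $D_n=yzW_{n-1}-L'W_n$ for $n\ge1$. Then (2) becomes

$$\begin{pmatrix}W_{n+1}\\D_{n+1}\end{pmatrix}=R_n\begin{pmatrix}W_n\\D_n\end{pmatrix},\qquad R_n=\begin{pmatrix}L&-k_n\\ \Delta&k_nL'\end{pmatrix}.$$

In the region of (a) we have $\Delta\ge0$, and $W_n>0$ by (1). So $D_n\ge0$ by induction, and $W_{n+1}\le LW_n$. This proves (a).

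For (b), evaluate at $y=z=1$. There $L=L'=\sigma:=(s+t)/(1+st)<1$, so $W_n\le1$ by (a). Fix $n$, and for $1\le j\le n$ write $(1,0)R_{n-1}\cdots R_j=(f_j,-g_j)$. Then $f_n=1$, $g_n=0$ and

$$f_j=\sigma f_{j+1}-(1-\sigma^2)g_{j+1},\qquad g_j=k_j(f_{j+1}+\sigma g_{j+1}).$$

We claim that $0<f_j\le1$ and $g_j\ge0$. Given this for $j+1$, the display yields $f_j\le1$ and $g_j\ge0$. Then $f_jW_j=W_n+g_jD_j>0$ yields $f_j>0$.

Since $\partial_z\Delta(1,1)=1-\sigma^2$, the product rule gives

$$\partial_zW_n=\sum_{j=0}^{n-1}\Big\{f_{j+1}\beta W_j-g_{j+1}\big[(1-\sigma^2)W_j+k_j\alpha D_j\big]\Big\}\le n\beta.$$

The bound on $\partial_yW_n$ follows by symmetry.

At site 1, the coefficient of $z^n$ in (3) is the product of the factors $r_1(1-Aq^j)/(1-Ar_1^2q^j)$ for $j<n$, where $A=a_1a_2$. The first factor is $\beta$. Each lies in $(0,1)$, because its denominator exceeds its numerator by $(1-r_1)(1+r_1Aq^j)>0$. This gives (b) at site 1, and likewise at site $N$. $\square$

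PROOF OF PROPOSITION 1. Let $\mathbf 1=(1,\dots,1)$. Define $J:H_n\to H_1$ by $Jp=\sum_j\partial_jp(\mathbf 1)\,x_j$, and write $\preceq$ for coefficientwise order. Let $p=x_i^mp'$, where $p'$ is a monomial free of $x_i$. By Lemma 2(b),

$$\begin{aligned}J\widehat P_ip&=W_m(1,1)Jp'+\partial_yW_m(1,1)\,x_{i-1}+\partial_zW_m(1,1)\,x_{i+1}\\&\preceq Jp'+m(\alpha x_{i-1}+\beta x_{i+1})=\widehat P_iJp.\end{aligned}$$

The operators $\widehat P_i$ preserve nonnegativity of coefficients. Hence $J\widehat K^\ell p\preceq\widehat K^\ell Jp$ for every monomial $p$ and every $\ell$. Evaluating at $\mathbf 1$ and using Euler's identity gives

$$(\widehat K^\ell p)(\mathbf 1)\le\big(\widehat K^\ell(Jp/n)\big)(\mathbf 1).$$

Now $Jp/n$ is a convex combination of $x_1,\dots,x_N$. So, for the $\ell^1$ norm on coefficients, the norm of $\widehat K^\ell$ on $H_n$ is at most its norm on $H_1$. It follows that the spectral radius of $K$ on $V_n$ is at most that on $V_1$.

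Apply this to the scan operator $K^*K$. It shows that the norm of $K$ on $V_n$ is at most its norm on $V_1$, which proves the claim about norms. That claim for the powers of $K$, with Gelfand's formula, gives the spectral radius on $L_0^2(\mu)$. Both quantities are computed from the coefficients $\alpha,\beta$, which involve only the stated parameters. $\square$

## 3. TOTAL VARIATION BOUNDS

From now on $N\ge3$, all $a_j=0$ and all $r_i=r$. Then $\mu$ is the law of the stationary Markov chain with margins $\nu$ and transitions $M_r(x,y)\nu(dy)$. Its mean is zero and its covariance is $(1-q)r^{|i-j|}$. The opening example has $q=0$ and $r=1/2$. Recall that $\kappa=2r/(1+r^2)$.

A word $w=(i_1,\dots,i_m)$ lists the sites to be updated, in order. Its kernel is $K_w=P_{i_1}\cdots P_{i_m}$. A *strategy* is a fixed or random word, chosen independently of the start and of the sampler's draws. Put

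$$d(w)=\sup_x\|E\,K_w(x,\cdot)-\mu\|_{\rm TV},$$

where the expectation is over $w$.

Let $\Gamma_i$ replace the $i$th coordinate of a vector $y$ by $\kappa(y_{i-1}+y_{i+1})/2$. At the two ends it uses $ry_2$ and $ry_{N-1}$. Define

$$u=u(w)=\Gamma_{i_m}\cdots\Gamma_{i_1}\mathbf 1 .$$

The sampler started at $(2,\dots,2)$ has mean $2u$ after these updates. The Euclidean length $|u|$ decides whether it has converged.

PROPOSITION 2. *For the stationary chain and every fixed word $w$,*

$$d(w)\ge1-\frac{C_2}{|u|^2},\qquad\text{and}\qquad 4d(w)^2\le\frac{C_1|u|^2}{1-C_1|u|^2}\quad\text{if }C_1|u|^2<1,$$

*where*

$$C_1=\frac{16(1+r)}{(1-|q|)(1-r)^3},\qquad C_2=\frac8{(1-r)^2}.$$

REMARK. In the opening example, $\kappa=0.8$ and $C_1=192$. After $\ell$ even/odd sweeps, every $u_i$ is at most $\kappa^{2\ell-1}$. For $N=100$ and $\ell=21$ this gives $d<0.008$. For $\ell=9$ we have $u_{50}=\kappa^{17}$, and comparing means of $x_{50}$ gives $d\ge\kappa^{17}/2>0.011$.

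### 3.1 Upper Bounds

The Al-Salam–Chihara polynomials are defined by $Q_{-1}=0$, $Q_0=1$ and

$$Q_{n+1}(x\mid y)=(x-rq^ny)Q_n(x\mid y)-(1-q^n)(1-r^2q^{n-1})Q_{n-1}(x\mid y).$$

They are orthogonal for the probability measure $M_r(x,y)\nu(dx)$, with squared norms $(q)_n(r^2)_n$; see [12, Section 14.8] or [19, Proposition 1]. They are monic with zeros in $[-2,2]$, so $|Q_n|\le4^n$ on that interval.

For a multi-index $\eta$, let $|\eta|=\sum\eta_i$ and

$$\Phi_\eta(x)=\prod_{i=1}^NQ_{\eta_i}(x_i\mid x_{i-1}),$$

where the first factor is taken with $r=0$. Products of this type go back to Tratnik and to Gasper and Rahman [10].

The norms of the $Q_n$ do not depend on $y$. Integrating out $x_N,x_{N-1},\dots$ in turn therefore shows that the $\Phi_\eta$ are orthogonal, with

$$\|\Phi_\eta\|^2\ge\big((1-|q|)(1-r^2)\big)^{|\eta|}. \tag{4}$$

With $x_0=0$, the leading part of $\Phi_\eta$ is $\widehat\Phi_\eta=\prod_i\prod_{j<\eta_i}(x_i-rq^jx_{i-1})$. By counting dimensions, the $\Phi_\eta$ with $|\eta|=n$ form a basis of $V_n$.

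LEMMA 3. *Put $v_i=u_i+ru_{i-1}$, with $u_0=0$, and $C_0=C_1/(1+r)^2$. Let $w$ be a strategy of bounded length for which $C_0v_i^2<1$ for all $i$, almost surely. Let $v'$ be an independent copy of $v$. Then*

$$1+4d(w)^2\le E\prod_{i=1}^N(1-C_0v_iv_i')^{-1}.$$

PROOF. First fix the word. Consider the cone of positive vectors $y$ with $r\le y_{i+1}/y_i\le1/r$ for all $i$. It contains $\mathbf 1$. It is preserved by each $\Gamma_i$, because $\kappa(1+r^{\pm2})/2=r^{\pm1}$.

If $y$ lies in this cone and $p$ has nonnegative coefficients, Lemma 2(a) and (3) give $(\widehat P_ip)(y)\le p(\Gamma_iy)$. Iterating, $(\widehat K_wp)(\mathbf 1)\le p(u)$. The coefficients of $\widehat\Phi_\eta$ are dominated in absolute value by those of $\prod_i(x_i+rx_{i-1})^{\eta_i}$. So, in the $\ell^1$ norm on coefficients,

$$\|\widehat K_w\widehat\Phi_\eta\|_1\le\prod_iv_i^{\eta_i}. \tag{5}$$

Next, every monomial of degree $n$ is a nonnegative combination of the $\widehat\Phi_\eta$ with total weight at most $(1-r)^{-n}$. This is clear in one variable. To add a variable, use Newton's interpolation formula

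$$x_N^m=\sum_{k=0}^m\binom mk_q(rx_{N-1})^{m-k}\prod_{j<k}(x_N-rq^jx_{N-1}).$$

The $k$th term leaves a monomial of degree $n-k$ in the earlier variables. Since $0<\binom mk_q\le\binom mk$, the total weight is at most

$$\sum_k\binom mk r^{m-k}(1-r)^{k-n}=(1-r)^{-n}.$$

An element of $V_n$ is determined by its leading part, and $|\Phi_\eta|\le4^{|\eta|}$. Thus (5) gives, for every $x\in[-2,2]^N$,

$$|K_w\Phi_\eta(x)|\le\Big(\frac4{1-r}\Big)^{|\eta|}\prod_iv_i^{\eta_i}.$$

Now let $\lambda=EK_w(x,\cdot)$. By (4),

$$\sum_\eta\frac{\lambda(\Phi_\eta)^2}{\|\Phi_\eta\|^2}\le\sum_\eta C_0^{|\eta|}\Big(E\prod_iv_i^{\eta_i}\Big)^2=E\prod_i(1-C_0v_iv_i')^{-1}<\infty .$$

So there is $f\in L^2(\mu)$ such that $f\mu$ and $\lambda$ have the same moments, and the left side is $\|f\|^2$. The state space is compact, so $\lambda=f\mu$. Finally, $4\|\lambda-\mu\|_{\rm TV}^2\le\|f\|^2-1$. $\square$

### 3.2 Lower Bounds

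These use the familiar second moment method with a linear statistic.

LEMMA 4. *Fix $g\in\mathbb R^N$ and $b>0$. If a strategy has $g\cdot u(w)\ge b$ with probability at least $1-\epsilon$, then*

$$d(w)\ge1-\epsilon-C_2|g|^2/b^2.$$

PROOF. Let $f(x)=g\cdot x$. The covariance of $\mu$ gives

$$\operatorname{Var}_\mu f\le(1-q)\frac{1+r}{1-r}|g|^2.$$

Fix the word, and let $\xi_k$ be the value drawn at step $k$ minus its conditional mean. The conditional means are linear. So the final value of $f$ is a linear function of the start plus $\sum_k\gamma_k\xi_k$, where the $\gamma_k$ depend only on $w$ and $g$.

The $\xi_k$ are martingale differences, with $E\xi_k^2\le4$ from any start. In stationarity, the covariance of $\mu$ gives $E\xi_k^2\ge(1-q)(1-r^2)/(1+r^2)$, while $\sum_k\gamma_k^2E\xi_k^2\le\operatorname{Var}_\mu f$. Hence, from any fixed start, the final value of $f$ has variance at most

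$$4\sum_k\gamma_k^2\le\frac{4(1+r^2)}{(1-r)^2}|g|^2 .$$

The two variance bounds add up to at most $C_2|g|^2$. From the start $(2,\dots,2)$, the conditional mean of $f$ given $w$ is $2g\cdot u$. Under $\mu$ the mean is zero. Apply Chebyshev's inequality to the event $\{f\ge b\}$ under each law. $\square$

PROOF OF PROPOSITION 2. For the lower bound, take $g=u$ and $b=|u|^2$ in Lemma 4. For the upper bound, use Lemma 3 with

$$\prod_i(1-C_0v_i^2)\ge1-C_0|v|^2\ge1-C_1|u|^2.\qquad\square$$

## 4. CHOOSING THE SCAN

A *systematic scan* repeats one fixed ordering of the sites. Put $\rho=\kappa/(2-\kappa)$ and

$$\ell_*=\frac{\log N}{4\log(1/\kappa)},\qquad \ell^*=\frac{\log N}{2\log(1/\rho)},\qquad \bar\ell=\max\Big\{1,\frac1{2(1-\kappa)}\Big\}\log N.$$

PROPOSITION 3. *Consider the stationary chain with fixed $q\in(-1,1)$ and $r\in(0,1)$. There is $C=C(q,r)$ such that* (a) *and* (b) *hold for all large $N$ and all $c\ge0$, with sweep counts taken to be positive integers.*

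(a) *The even/odd scan has $d\le C\kappa^{2c}$ after $\ell_*+c$ sweeps. Every strategy with at most $(\ell_*-c)N$ updates has $d\ge1-C\kappa^{4c}$.*

(b) *Every systematic scan has $d\le C\rho^{c}$ after $\ell^*+c$ sweeps. The left-to-right scan has $d\ge1-C\rho^{2c}$ after $\ell^*-c$ sweeps.*

(c) *For fixed $\epsilon\in(0,1/2)$ and $N\to\infty$, the uniform random scan with $m$ updates has $d\to0$ if $m\ge(1+2\epsilon)N\bar\ell$, and $d\to1$ if $m\le(1-2\epsilon)N\bar\ell$.*

REMARK. All systematic scans have the same nonzero eigenvalues on each $V_n$. Indeed, $P_i$ and $P_j$ commute when $|i-j|\ge2$, and any two orderings of a path are linked by such commutations and cyclic shifts. Yet $\ell_*<\ell^*$, since $\kappa^2<\rho$. The rejoinder [9] warns against judging convergence by the spectral gap. Here the entire list of eigenvalues fails to separate the best ordering from the worst. Note also that $\bar\ell/\ell_*$ always exceeds 2, and tends to 2 as $r\to1$.

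The proofs use a random walk formula for $u$. Start a walker at $i$ and read the word backward. Whenever the walker's current site is read, it jumps to a uniformly chosen neighbor. A jump from an interior site has weight $\kappa$, and a jump from an end has weight $r<\kappa$. Unwinding the definition shows that $u_i$ is the expected product of the weights. In particular, if $\tau_i$ is the number of jumps, then

$$u_i\le E(\kappa^{\tau_i}\mid w). \tag{6}$$

Also, adding letters at the beginning of a word cannot increase any $u_i$.

### 4.1 The Best Scan

In $\ell$ even/odd sweeps each walker jumps about $2\ell$ times. We show that, averaged over the walkers, no word does appreciably better. The bookkeeping uses the odometer of the divisible sandpile of Levine and Peres [13].

LEMMA 5. *If a word has at most $m$ letters and $M=N-2-\sqrt m>0$, then*

$$\sum_iu_i\ge M\kappa^{2m/M}.$$

PROOF. Start one walker at each interior site, and remove it if it reaches an end. The expected occupation numbers evolve as follows. Each interior site begins with unit mass. When an interior site is read, its mass is split equally between its two neighbors.

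Let $g_1,g_2,\dots$ be the masses that are split; there are at most $m$ of them. Let $o_i$ be the total mass sent out from $i$ so far, with $o_1=o_N=0$. Put

$$\mathcal F(o)=\sum_io_i-\frac14\sum_{i=1}^{N-1}(o_{i+1}-o_i)^2 .$$

The current mass at an interior site $i$ is $1-o_i+(o_{i-1}+o_{i+1})/2$. This equals $\partial\mathcal F/\partial o_i$, and $\partial^2\mathcal F/\partial o_i^2=-1$. So splitting a mass $g$ increases $\mathcal F$ by $g^2/2$. At the end of the word,

$$0\le\frac14\sum_i(o_{i+1}-o_i)^2=\sum_k\Big(g_k-\frac{g_k^2}2\Big).$$

Since $g-g^2/2\le2-g$, the expected total number of jumps, $\sum_kg_k$, is at most $2m$. Since $g-g^2/2\le1/2$, we have $o_2^2+o_{N-1}^2\le2m$. Thus the removed mass $(o_2+o_{N-1})/2$ is at most $\sqrt m$.

The surviving paths therefore have total mass $M'\ge M$, and make at most $2m/M'$ jumps on average. All their jumps have weight $\kappa$. Jensen's inequality gives $\sum_iu_i\ge M'\kappa^{2m/M'}\ge M\kappa^{2m/M}$. $\square$

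PROOF OF PROPOSITION 3(a). Proposition 2 and the trivial bound $d\le1$ give $d\le\sqrt{2C_1}\,|u|$ for every word. After $\ell=\ell_*+c$ even/odd sweeps, $\tau_i\ge2\ell-1$. So $|u|^2\le N\kappa^{4\ell-2}=\kappa^{4c-2}$, which gives the upper bound.

Now let $\ell=\ell_*-c\ge0$ and $m=\ell N$. In Lemma 5 we have $M/N\to1$ and $2m/M=2\ell+o(1)$, uniformly in $c$. For large $N$, every word with at most $m$ letters thus has $\sum_iu_i\ge N\kappa^{2\ell}/2$. Lemma 4 with $g=\mathbf 1$ gives

$$d\ge1-\frac{4C_2}{N\kappa^{4\ell}}=1-4C_2\kappa^{4c}.\qquad\square$$

### 4.2 The Worst Systematic Scan

PROOF OF PROPOSITION 3(b). Run a systematic scan for $\ell$ sweeps. Call a jump *upward* if it leads to a site that comes later in the ordering. After an upward jump the walker must wait for the preceding sweep to be read. After any other jump it moves again within the same sweep. So it stops at its $\ell$th upward jump.

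Realize the walker as the image of simple random walk on $\mathbb Z$ under the map folding $\mathbb Z$ onto $\{1,\dots,N\}$. Two opposite crossings of an edge contain exactly one upward jump. Hence the number of upward jumps is at most the larger of the number of right steps and the number of left steps. It follows that $\tau_i\ge\min(\tau_+,\tau_-)$, where $\tau_+$ and $\tau_-$ are the times of the $\ell$th right and left steps. Since $E\kappa^{\tau_\pm}=\rho^\ell$, (6) gives $u_i\le2\rho^\ell$. At $\ell=\ell^*+c$ we get $|u|\le2\rho^c$, and Proposition 2 gives the upper bound.

For the left-to-right scan, the upward jumps are the jumps to the right. If $2\ell+2\le i\le N-\ell-1$, a path with at most $2\ell$ left steps stays in the interior. Therefore

$$u_i\ge\sum_{k=0}^{2\ell}\binom{\ell-1+k}{k}\Big(\frac\kappa2\Big)^{\ell+k}=\rho^\ell\,\Pr(Z\le2\ell)\ge\frac{\rho^\ell}2 .$$

Here $Z$ is negative binomial with mean $\ell\rho<\ell$, and the last step is Markov's inequality. At $\ell=\ell^*-c$ and for large $N$, this gives $|u|^2\ge\rho^{-2c}/8$. Apply Proposition 2. $\square$

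### 4.3 The Random Scan

The upper bound conditions on a likely event and compares two independent copies of the word. This device is borrowed from Miller and Peres [16].

PROOF OF PROPOSITION 3(c). Give each site an independent Poisson clock of rate one. Let $j_1,j_2,\dots$ be the sites that ring, in order, and let $n(t)$ count the rings up to time $t$. The word $w_m=(j_m,\dots,j_1)$ is a uniform random scan, and $u(w_m)$ is nonincreasing in $m$.

Write $u(t)=u(w_{n(t)})$. For this word $\tau_i$ is Poisson with mean $t$. By (6) and Jensen's inequality,

$$E\,u_i(t)^k\le e^{-(1-\kappa^k)t},\qquad k\ge1. \tag{7}$$

Let $L=\lceil\log N/\log(1/\kappa)\rceil$. Let $\tilde u_i$ be the contribution to $u_i(t)$ from paths with fewer than $L$ jumps. Then $\tilde u_i\le u_i(t)\le\tilde u_i+1/N$, and $\tilde u_i$ depends only on the clocks within distance $L-1$ of $i$.

For the upper bound, take $t=(1+\epsilon)\bar\ell$ and $\delta=1/\log N$. Let $G$ be the event that $n(t)\le m$ and $\max_iu_i(t)\le\delta$. Fix $k$ with $(1-\kappa^k)(1+\epsilon)>1$. Then (7), Markov's inequality and concentration of $n(t)$ give $\Pr(G)\to1$. On $G$,

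$$u_i(w_m)\le\bar u_i:=\min(\tilde u_i+1/N,\ \delta).$$

Put $\bar v_i=\bar u_i+r\bar u_{i-1}$, with $\bar u_0=0$. Let $\bar v'$ be an independent copy, and set $Y_i=2C_0\bar v_i\bar v_i'$. For large $N$ we have $Y_i\le8C_0\delta^2\le1/(2L)$. Let $d_G$ be the distance for the strategy $w_m$ conditioned on $G$. Lemma 3 and the bound $(1-y)^{-1}\le e^{2y}$ on $[0,1/2]$ give

$$1+4d_G^2\le\Pr(G)^{-2}\,E\exp\sum_iY_i .$$

The $Y_i$ in one residue class modulo $2L$ are independent. Use Hölder's inequality across the classes, and then $e^y\le1+2y$ on $[0,1]$:

$$E\exp\sum_iY_i\le\prod_i\big(Ee^{2LY_i}\big)^{1/(2L)}\le\exp\Big(2\sum_iEY_i\Big).$$

By (7),

$$\sum_iEY_i\le8C_0N\big(e^{-(1-\kappa)t}+1/N\big)^2\to0.$$

Hence $d\le d_G+\Pr(G^c)\to0$.

For the lower bound, suppose first that $\bar\ell=\log N$. By the coupon collector's problem, some site is never updated, with probability tending to one. From the start $(2,\dots,2)$, some coordinate then still equals 2. That event has $\mu$-measure zero.

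Otherwise take $t=(1-\epsilon)\bar\ell$, so that $e^{-(1-\kappa)t}=N^{-(1-\epsilon)/2}$. With probability tending to one, $n(t)\ge m$, and then $u_i(w_m)\ge\tilde u_i$ for all $i$. At sites farther than $L$ from both ends, $E\tilde u_i\ge e^{-(1-\kappa)t}-1/N$. Thus $\sum_i\tilde u_i$ has mean at least $(1-o(1))N^{(1+\epsilon)/2}$. By the finite range of dependence, its variance is at most $4LN$. Chebyshev's inequality and Lemma 4, with $g=\mathbf 1$ and $b=N^{(1+\epsilon)/2}/2$, give $d\to1$. $\square$

There are few other examples with sharp constants for systematic scans. Blanca and Rafid [2] prove cutoff for the mean-field Potts model at high temperature, where all orderings are equivalent by symmetry. For adjacent transpositions, Nam and Nestoridi [17] find that a cyclic scan gains a factor of two. The recent paper [20] shows that the ordering does not matter there to first order, and also treats orderings that change between sweeps. For the present chain the ordering changes the leading constant.

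Several cases remain open. Proposition 1 does not cover Askey–Wilson laws with atoms. The total variation results are proved only for the stationary chain, and the constant $C_1$ degenerates as $r\to1$ or $|q|\to1$. In particular, we have not determined the mixing time for a fine discretization of a fixed time interval, although Proposition 1 gives the exact rate there.
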